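# HyZST: A Zooming Sparse Tree Algorithm with Smoothed Complexity $O(\log(1/\varepsilon))$ for Optimal $N$-Leg Motion Planning of Smooth Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a steering-free tree planner can have bounded size and still converge geometrically to the global optimum, for almost every small perturbation of the problem. We consider hybrid systems whose data have Lipschitz derivatives, hard nonconvex constraints, and plans of at most $N$ legs, each a jump or a flow with constant input. The proposed algorithm, HyZST, uses only forward simulation and known bounds on the data. It regrows its trees in rounds, with witness cells fitted to the near-optimal plans of the previous round. Whenever it stops, it returns a feasible plan certified to be $\varepsilon$-optimal or correctly reports infeasibility. Suppose that the constraints are inflated by a random amount at most $\sigma$, and that random prices at most $\sigma$ are put on inputs and modes. Then, with probability at least $1-\eta$, HyZST solves the perturbed problem with $P^{n+m+1}\log(2/\varepsilon)$ simulator calls and $P^{n+m+1}$ stored vertices. Here $n$ and $m$ are the dimensions of the state and of a leg's parameter. The factor $P$ is polynomial in $N$, $1/\sigma$, $1/\eta$ and the size and sensitivity bounds of the data, and it does not depend on $\varepsilon$. No clearance, transversality, controllability or constraint qualification is assumed. We also show that planners that never err can need order $\sigma^{-(n+m)/2}\log(1/\varepsilon)$ calls.

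## I. Introduction

Optimal motion planning asks for the cheapest safe trajectory from an initial state to a goal set. RRT* [1] converges to the optimal cost but needs a steering function, which few systems provide. The stable sparse RRT (SST) [2] needs only forward simulation. It keeps its tree small by retaining one active vertex near each of finitely many witness points. Wang and Sanfelice carried this design over to hybrid systems in HySST [3], inflating the flow and jump sets so that plans touching their boundaries can be found.

Sparsity has a price in these algorithms. With a fixed pruning radius, the guarantee is only near-optimality. SST* [2] shrinks the radius to remove the gap, and the number of witnesses then grows without bound. To our knowledge, the other analyses of forward search [4]–[8] also obtain higher accuracy only from larger trees. In the worst case some price is unavoidable, because global minimization of a smooth function already takes a number of evaluations that is a power of $1/\varepsilon$ [9]. This leaves open whether the price must be paid on typical problems.

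We show that it need not be, in the sense of smoothed analysis [10]. Take any smooth hybrid planning problem with at most $N$ legs. Choose the inflation radius at random, and add small random prices on inputs and modes. With high probability, HyZST solves the resulting problem to accuracy $\varepsilon$ with a number of vertices independent of $\varepsilon$ and a number of simulator calls proportional to $\log(1/\varepsilon)$. For fixed dimensions and fixed bounds on the data, both counts are polynomial in $N$. The dynamics are not perturbed. The planner also certifies its answers, on perturbed and unperturbed problems alike. The guarantee concerns the best $N$-leg plan of the perturbed problem, not the optimum over all measurable inputs.

Two ideas give the result. First, the perturbation confines all plans that are within $s$ of feasibility and optimality to a set of diameter $O(\sqrt s)$. Second, the pruning cells are spanned by differences of such plans. A pruning error can then be cancelled by mixing the rest of the plan with other near-optimal plans, which costs only second-order terms. Hard constraints are handled in this way without derivatives or multipliers.

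Several earlier works are close to ours. Optimistic optimization [11] converges geometrically near a nondegenerate optimum, but applied to plans its bound is exponential in $N$. Dynamic programming in a shrinking corridor [12] is a local method. Multilevel fast marching [13] and graph search followed by local optimization [14] improve on uniform grids, for known models and under regularity assumptions at the optimum. Our perturbation lemma is a continuous version of the isolation arguments of [15], [16]. Its qualitative counterparts are generic calmness [17] and generic second-order optimality conditions [18]. The cells use the barycentric spanners of [19]. We know of no earlier global planner for nonconvex constrained dynamics whose bound is both logarithmic in $1/\varepsilon$ and polynomial in $N$.

Section II collects notation and preliminaries, and Section III states the problem. Section IV describes HyZST, and Section V analyzes it. Section VI proves the lower bound.

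## II. Notation and Preliminaries

### A. Notation

We write $|\cdot|$ for the maximum norm, $\|\cdot\|_2$ for the Euclidean norm, $\mathrm e_l$ for the $l$-th unit vector, and $a_+=\max\{a,0\}$.

A function $\psi$ on a convex subset of $\mathbb R^d$ is *$K$-weakly convex* if $\psi+(K/d)\|\cdot\|_2^2$ is convex. In that case, for convex weights $\alpha_k$, points $z^k$ and any $\bar z$,

$$\psi\Big(\sum_k\alpha_kz^k\Big)\le\sum_k\alpha_k\psi(z^k)+K\sum_k\alpha_k|z^k-\bar z|^2. \tag{1}$$

A function with Lipschitz gradient is weakly convex, and so is its negative. A finite-valued supremum of $K$-weakly convex functions is $K$-weakly convex.

### B. Preliminaries

A hybrid system with state $\chi\in\mathbb R^n$ and input $\upsilon$ is given by

$$\mathcal H:\quad \dot\chi=f(\chi,\upsilon)\ \text{ if }(\chi,\upsilon)\in C,\qquad \chi^+=g(\chi,\upsilon)\ \text{ if }(\chi,\upsilon)\in D.$$

Its solutions are parameterized by ordinary time $t$ and the number of jumps $j$. See [3] for their definition and concatenation.

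A *2-spanner* of a finite spanning subset of $\mathbb R^d$ is a basis, chosen from that set, in which every element of the set has coordinates in $[-2,2]$. One always exists, and it can be computed with $O(d^2\log d)$ linear optimizations over the set [19].

## III. Problem Statement

Suppose that the safe parts of $C$ and $D$ are finite unions of regions. Each region, and the goal set, is described by a family of inequalities $h\le0$. Inputs range over a box. The cost is an integral along flows plus a sum over jumps; the hybrid time $t+j$ is an example.

A *leg* is one of the following:

- a flow in one region of $C$, with constant input and duration at most $T_m$;
- a jump from one region of $D$;
- an idle step, which lets a plan use fewer legs.

The type and region form the *mode* $q$ of the leg, taken from a finite set $Q$. The input and duration, rescaled, form its *parameter* $u\in[0,1]^m$. The *violation* of a leg is the largest value along it of the functions $h$ of its region, and is $-1$ for an idle step. The last leg of a plan stays in place, and its violation tests the goal.

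We append the accumulated cost to the state, so that $x\in\mathbb R^{n+1}$. Legs add to this last coordinate, and nothing else depends on it. Put $d=n+m+1$. All that we use about the $i$-th leg is its endpoint map $F_{iq}(x,u)$ and its violation $G_{iq}(x,u)$. A *simulator call* evaluates both at one point.

Given an initial state $x_0$, a *plan* $w=((q_1,u_1),\dots,(q_N,u_N))$ determines

$$z_i(w)=(x_{i-1}(w),u_i),\qquad x_i(w)=F_{iq_i}(z_i(w)),\qquad G(w)=\max_iG_{iq_i}(z_i(w)).$$

Its cost $c(w)$ is the last coordinate of $x_N(w)$.

**Problem 1 (Optimal $N$-leg motion planning).** Let $\delta\in[0,1]$ and $\varepsilon\in(0,1]$. Call $w$ *feasible* if $G(w)\le\delta$, and let $c^*$ be the least cost of a feasible plan. Find a feasible plan with $c(w)\le c^*+\varepsilon$, or report that no plan is feasible.

For $\delta=0$, feasible plans are motion plans of $\mathcal H$. For $\delta>0$, they are motion plans of an inflation of $\mathcal H$, as in [3]. To keep the obstacles and the goal strictly enforced, one builds a margin into their functions $h$.

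Both examples of [3] can be put in this form.

**Example 1 (Actuated bouncing ball).** A ball under gravity $\gamma$ lands with speed $a$ and leaves with speed $b=\lambda a+\upsilon$. Here it is best to use one jump together with the following flight as a leg. Such a leg maps $a$ to $b$ and takes hybrid time $1+2b/\gamma$. A flight stopped after a fraction $\mu\in[0,1]$ of its duration ends at height $2b^2\mu(1-\mu)/\gamma$ with velocity $b(1-2\mu)$. These maps are polynomial, and only the obstacles and the goal enter $G$. Every plan is therefore an exact solution of $\mathcal H$. Since each jump costs one, bounding $N$ by the cost of any feasible plan plus a constant loses nothing.

**Example 2 (Collision-resilient multicopter).** The flows are those of a triple integrator. The free space is a union of rectangles, which are the regions of $C$, and each wall face gives a region of $D$. The collision law is smooth if impacts are restricted to normal speeds above a fixed positive bound. The planner chooses the sequence of rectangles and collisions together with the inputs.

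## IV. HyZST: A Zooming Sparse Tree Algorithm for Hybrid Systems

### A. Overview

HyZST works in rounds, each with an accuracy level $s$ that is one quarter of the previous one. A witness is a cell in the space of state–parameter pairs, and only one pair in each cell is simulated. Round $0$ uses cubes that cover the whole space. Later rounds use parallelepipeds that cover only the near-optimal plans.

The shape of the cells matters. Consider minimizing $u_2$ subject to $u_1^2\le u_2$. The points within $s$ of feasibility and optimality form a set of length about $\sqrt s$ and thickness about $s$. It takes about $s^{-1/2}$ cubes to resolve this set, but only a constant number of flat cells. HyZST learns such shapes from the plans that it has found.

### B. HyZST Algorithm

The algorithm is given the constants $K,L,B$ of Assumption 1 below. It maintains a guess $M$ for the conditioning of the problem, initially $M=1$, and sets

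$$A=4N^2L^2K^2M,\qquad \theta=\frac1{10^4d^3NLK^2AM},\qquad \rho=\frac{\theta}{400N^2d^3}.$$

Round $k=0,1,\dots$ uses

$$s=\frac{4^{-k}}M,\qquad \tau=\frac s{64M},\qquad E=\frac s{256dKM}.$$

A *witness* at depth $i$ is a mode together with a closed cell in $\mathbb R^d$.

- In round $0$, all modes are used. The cells are cubes of side $\rho s$ covering $\{|z|\le B+1\}$. Accordingly, we call $s\mathrm e_1,\dots,s\mathrm e_d$ the basis of this round.
- In round $k\ge1$, the previous round supplies a *base plan* $w^0$ and, for each $i$, a basis $b_{i1},\dots,b_{id}$. Let $\|z\|_i$ be the largest absolute coordinate of $z$ in this basis. Only the $i$-th mode of $w^0$ is used. The cells have side $\rho$ in these coordinates and cover $\{\|z-z_i(w^0)\|_i\le4\}$.

A round consists of four steps.

**Step 1 (Grow).** For $j=0,\dots,N$, grow a tree $\mathcal T_j$ from $x_0$, one depth at a time. For each witness $(q,Z)$ at depth $i$, look for a vertex of depth $i-1$, with state $x$, and a parameter $u\in[0,1]^m$ such that $(x,u)\in Z$. If such pairs exist, choose any one and simulate it. Add the resulting child if

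$$G_{iq}(x,u)\le\delta\ \ (j=0),\qquad G_{iq}(x,u)\le\delta+\tau\ \ (j\ge1).$$

In $\mathcal T_j$ with $j\ge1$, at depths $i>j$, do this separately for the subtree of each vertex of depth $j$. Vertices of depth $N$ are called *leaves*. Each leaf is a plan.

**Step 2 (Bound).** If $k=0$ and there is no leaf, report infeasibility. Otherwise, let $\underline c$ be the least cost of any leaf, minus $2E$. Let $\bar c$ be the least cost of a leaf of $\mathcal T_0$, or $\infty$ if there is none. If $\bar c-\underline c\le\varepsilon$, return the best leaf of $\mathcal T_0$.

**Step 3 (Test).** Take the best leaf of $\mathcal T_0$ as the new base plan $w^0$. Let $S$ be the set of leaves, from all trees, with cost at most $\bar c+s/16$. Check that:

- (a) $\bar c-\underline c\le s/16$;
- (b) every $w\in S$ has the modes of $w^0$, and $|z_i(w)-z_i(w^0)|^2\le As/4$ for all $i$.

If either test fails, double $M$ and restart at round $0$.

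**Step 4 (Zoom).** For each $i$, take as the new basis a 2-spanner of

$$\{z_i(w)-z_i(w^0):w\in S\}\cup\{(s/4)\mathrm e_l:1\le l\le d\}.$$

Discard the trees and begin the next round.

There are at most

$$W(M)=|Q|\,(9BM/\rho)^d$$

witnesses at each depth. A round therefore makes at most $2N^2W(M)^2$ simulator calls, each from the state of an existing vertex. The remaining work consists of small linear programs and the spanners, and it takes $W(M)^{O(1)}$ operations per round for fixed $N$-independent exponent. We assume exact real arithmetic.

## V. Optimality and Complexity Analysis

The first assumption bounds the size and the smoothness of the data.

**Assumption 1.** The maps $F_{iq}$ and $G_{iq}$ are defined on $\mathbb R^{n+1}\times[0,1]^m$. There are constants $K,L,B\ge1$ and $\Lambda_{iq}\in[1,K]$ such that:

1. $|F_{iq}(x,u)-F_{iq}(x',u')|\le\Lambda_{iq}|x-x'|+K|u-u'|$, and $G_{iq}$ is $K$-Lipschitz;
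2. $G_{iq}$ and the components of $F_{iq}$ and $-F_{iq}$ are $K$-weakly convex;
3. every plan with $G(w)\le2$ satisfies $|x_i(w)|\le B$ for all $i$, and $\prod_i\Lambda_{iq_i}\le L$.

**Remark 1.** Suppose that $f$, $g$, the costs and the functions $h$ are uniformly bounded, with uniformly bounded and Lipschitz derivatives. Then items 1 and 2 hold, since the violation of a flow is a supremum of functions with Lipschitz gradients. For smooth data on a bounded workspace, this is arranged by a cutoff. If a counter in the state limits the number of jumps to $J$, then $L=\exp(O(NT_m+J))$. Thus $L$ can be exponential in the hybrid time horizon, but it does not grow with $N$ when that horizon is fixed.

The second assumption describes the perturbation. Encode a plan by the vector $y(w)\in[0,1]^\nu$, with $\nu=N(m+|Q|)$, that lists its parameters and the indicators of its modes.

**Assumption 2.** An arbitrary nominal problem and $\sigma\in(0,1]$ are fixed. The inflation $\delta$ and the coordinates of $\xi\in\mathbb R^\nu$ are independent and uniform on $[0,\sigma]$. The cost of $w$ is its nominal cost plus $\xi\cdot y(w)$.

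The added cost is a sum of affine leg costs. Hence Assumption 1 holds for all perturbations once $K$ is increased by $m$ and $B$ by $N(m+1)$. We use these larger constants.

### A. Correctness on every problem

This subsection uses only Assumption 1. Suppose that the problem is feasible. In a round of level $s$, a *target* is a feasible plan with cost at most $c^*+s/64$.

In round $k\ge1$, the *reference plans* are $w^0$ and the plans of the previous set $S$ whose differences from $w^0$ were chosen as basis vectors. There are at most $Nd+1$ of them. Round $0$ has none. By Step 4, every reference plan $w$ and every vector $v$ satisfy

$$\|z_i(w)-z_i(w^0)\|_i\le2,\qquad \|v\|_i\le2d|v|/s. \tag{2}$$

We will show that every round $k\ge1$ starts with the following invariant.

- **(I1)** Every reference plan $w$ has the modes of $w^0$ and satisfies $G(w)\le\delta+s$, $c(w)\le c^*+s$ and $|z_i(w)-z_i(w^0)|^2\le As$ for all $i$.
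- **(I2)** Every target $\bar w$ has the modes of $w^0$ and satisfies $\|z_i(\bar w)-z_i(w^0)\|_i\le3$ for all $i$.

The next lemma is the core of the analysis. It shows that the trees follow any target, whichever pairs are chosen in Step 1.

**Lemma 1 (Tracking).** *Consider round $0$, or a later round in which (I1) and (I2) hold. Let $\bar w$ be a target, and let $\hat w$ be either $\bar w$ or a reference plan. Let $j\ge1$, or let $j=0$ and $G(\bar w)\le\delta-\tau$. Then $\mathcal T_j$ has a leaf $w$ with*

$$c(w)\le c(\bar w)+2E.$$

*If $j\ge1$, this leaf can be chosen to have the $j$-th mode of $\bar w$ and to satisfy*

$$z_j(w)=z_j(\bar w)+\theta\big(z_j(\hat w)-z_j(\bar w)\big)+v+v', \tag{3}$$

*where $\|v\|_j\le\theta/(20d)$ and $|v'|\le2E$. In round $0$, $v=0$.*

*Proof.* We follow a convex combination of $\bar w$ and the reference plans, and absorb each pruning error by changing its weights.

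*The weights.* Give the reference plans weights $\beta$, and give $\bar w$ the remaining weight. All these plans have the same modes. Write $Z_i(\beta)$ and $X_i(\beta)$ for the corresponding combinations of their points $z_i$ and $x_i$.

The initial weights $\beta^0$ give $Nd\rho$ to each reference plan, and an extra $\theta$ to $\hat w$ if $\hat w\ne\bar w$. Each depth will change each weight by at most $d\rho$. The weights therefore stay nonnegative. Apart from the extra $\theta$, their sum is at most

$$2Nd\rho\,(Nd+1)\le4N^2d^2\rho=\theta/(100d). \tag{4}$$

In particular, their total is at most $2\theta$.

By (I1), each basis vector has norm at most $\sqrt{As}$. By (I2), each reference plan then has its point $z_i$ within $(3d+1)\sqrt{As}\le4d\sqrt{As}$ of $z_i(\bar w)$. So the last term of (1), with $\bar z=z_i(\bar w)$, is at most $32\theta d^2KAs$. In round $0$ it vanishes. The choice of $\theta$ gives

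$$34NL\,\theta d^2KAs\le E. \tag{5}$$

*The induction.* We construct vertices $a_0,\dots,a_N$ of $\mathcal T_j$, where $a_i$ has depth $i$ and state $X_i(\beta^i)+\Delta_i$. With $q_i$ the modes of $\bar w$, the errors will satisfy $\Delta_0=0$ and

$$|\Delta_i|\le\Lambda_{iq_i}|\Delta_{i-1}|+34\theta d^2KAs. \tag{6}$$

By (5) and item 3 of Assumption 1, this gives $|\Delta_i|\le E$. If $i\ge j\ge1$, then $a_i$ will lie in the subtree of $a_j$. We start with the root $a_0$.

Given $a_{i-1}$, consider

$$p=Z_i(\beta^{i-1})+(\Delta_{i-1},0).$$

The state part of $p$ is the state of $a_{i-1}$, and its parameter part lies in $[0,1]^m$. Moreover, $p$ lies in a cell. In round $0$, this holds because $|p|\le B+E$. In later rounds, (I2) and (2) give

$$\|p-z_i(w^0)\|_i\le3+2dE/s\le4.$$

Step 1 therefore simulates, with mode $q_i$, some pair $p'$ in the same cell. If $i>j\ge1$, we take the pair chosen for the subtree of $a_j$.

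Write $p'-p=\sum_l\gamma_lb_{il}$, where $|\gamma_l|\le\rho$. Whenever $b_{il}=z_i(w')-z_i(w^0)$ for a reference plan $w'$, move weight $\gamma_l$ from $w^0$ to $w'$. This defines $\beta^i$. The remaining basis vectors are of the form $s\mathrm e_l$, so their terms sum to a vector $r$ with $|r|\le\rho s$. Thus

$$p'=Z_i(\beta^i)+(\Delta_{i-1},0)+r. \tag{7}$$

Item 1 of Assumption 1, and (1) applied to the components of $\pm F_{iq_i}$, give

$$|F_{iq_i}(p')-X_i(\beta^i)|\le\Lambda_{iq_i}|\Delta_{i-1}|+2K\rho s+32\theta d^2KAs.$$

Since $\rho\le\theta$, this proves (6).

It remains to check that the child is kept. Put $\delta'=\delta$ if $j\ge1$, and $\delta'=\delta-\tau$ if $j=0$. Then $G(\bar w)\le\delta'$, and the reference plans have violation at most $\delta'+2s$. By (1), (5) and (7),

$$G_{iq_i}(p')\le\delta'+4\theta s+32\theta d^2KAs+K(E+\rho s)\le\delta'+4KE\le\delta'+\tau.$$

So the child is added, and we call it $a_i$.

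*The leaf.* Let $w=a_N$. Reference plans cost at most $c^*+s\le c(\bar w)+s$. Hence

$$c(w)\le c(\bar w)+2\theta s+E\le c(\bar w)+2E.$$

If $j\ge1$, then $w$ descends from $a_j$. Its $j$-th mode is therefore $q_j$, and $z_j(w)$ is the point (7) for $i=j$.

Set $v'=(\Delta_{j-1},0)+r$, so that $|v'|\le2E$. Let $v$ be the contribution of the weights counted in (4). Each such weight multiplies a difference $z_j(w')-z_j(\bar w)$, whose $\|\cdot\|_j$-norm is at most $5$. So $\|v\|_j\le\theta/(20d)$, which proves (3). ∎

The next lemma shows that zooming never loses a target.

**Lemma 2 (Invariance).** *If the problem is feasible, then (I1) and (I2) hold in every round $k\ge1$, and $\underline c\le c^*\le\bar c$ in every round. On any problem, every answer of HyZST is correct.*

*Proof.* Consider a round to which Lemma 1 applies. Tracking an optimal plan $w^*$ in $\mathcal T_1$ shows that there is a leaf and that $\underline c\le c^*$. The leaves of $\mathcal T_0$ are feasible, so $c^*\le\bar c$.

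Suppose that both tests pass. We verify the invariant at level $s/4$.

By test (a), plans in $S$ cost at most $c^*+s/8$. Their violation is at most $\delta+\tau$. Together with test (b), this gives (I1).

Every leaf supplied by Lemma 1 costs at most $c^*+s/64+2E\le\bar c+s/16$, so it belongs to $S$. A target $\bar w$ of the next round is also a target of this one. For each $j$, its $j$-th mode therefore occurs in a plan of $S$. By test (b), $\bar w$ has the modes of the new base plan.

Fix $j\ge1$, and let $\|\cdot\|'$ be the new norm at depth $j$. Step 4 gives three facts:

- the points $z_j$ of plans in $S$ are within $2$, in this norm, of that of the new base plan;
- $\|s\mathrm e_l\|'\le8$;
- if $|v'|\le2E$, then $\|v'\|'\le16dE/s\le1/16$.

In round $k\ge1$, we must also compare the old and new norms. Put $\Gamma=\max_l\|b_{jl}\|'$, so that

$$\|v\|'\le d\Gamma\|v\|_j\quad\text{for all }v.$$

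Consider an old basis vector $b=z_j(w')-z_j(w^0)$, where $w^0$ is the old base plan. Apply Lemma 1 to the target $w^*$, once with $\hat w=w'$ and once with $\hat w=w^0$. Subtracting the two instances of (3) yields

$$\theta\|b\|'\le4+2d\Gamma\,\frac\theta{20d}+\frac18.$$

The other old basis vectors have $\|b\|'\le8$. It follows that $\theta\Gamma\le5$. Every vector $v$ occurring in (3) therefore satisfies $\|v\|'\le1/4$. In round $0$ this is trivial, since $v=0$.

Now apply (3) with $\hat w=\bar w$. It shows that $z_j(\bar w)$ is within $2+1/4+1/16<3$, in the new norm, of the point $z_j$ of the new base plan. This is (I2).

The invariant and the bounds on $c^*$ follow by induction on $k$. A returned plan is feasible and costs $\bar c\le\underline c+\varepsilon\le c^*+\varepsilon$. Infeasibility is reported only when round $0$ has no leaf, which cannot happen for a feasible problem. ∎

### B. Progress on regular problems

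Let $\mathcal W$ be the compact set of plans with $G(w)\le2$. Define

$$V(t)=\min\{c(w):w\in\mathcal W,\ G(w)\le t\},$$

with $V(t)=B+1$ if there is no such plan. This function is nonincreasing, and its values lie in $[-B,B]\cup\{B+1\}$.

**Definition 1 (Regularity).** The problem is *$M$-regular* if:

- **(R1)** $|V(\delta+h)-V(\delta)|\le M|h|$ for all $h\in\mathbb R$;
- **(R2)** when the problem is feasible, some optimal plan $w^*$ satisfies, for all $w\in\mathcal W$,

$$|y(w)-y(w^*)|^2\le M\big(\Phi(w)-c^*\big),\qquad\text{where }\Phi(w)=c(w)+2M(G(w)-\delta)_+.$$

An $M$-regular problem is $M'$-regular for every $M'\ge M$.

**Lemma 3.** *If the problem is $M$-regular for the current guess $M$, then HyZST does not restart.*

*Proof.* Suppose first that the problem is infeasible. By (R1), $V(\delta+\tau)\ge B+1-M\tau>B$. So no plan has violation at most $\delta+\tau$, and HyZST stops in round $0$.

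Now suppose that it is feasible. By (R1), $V(\delta-\tau)\le c^*+s/64<B+1$. Hence some target has violation at most $\delta-\tau$, and Lemma 1 gives $\bar c\le c^*+s/32$. Also by (R1),

$$\underline c\ge V(\delta+\tau)-2E\ge c^*-s/64-s/128.$$

So test (a) passes.

Every $w\in S$ satisfies

$$\Phi(w)-c^*\le s/32+s/16+2M\tau\le s/4.$$

By (R2), $|y(w)-y(w^*)|^2\le Ms/4<1$. All plans in $S$ therefore have the modes of $w^*$, and their parameters differ from one another by at most $\sqrt{Ms}$. By Assumption 1, their points $z_i$ differ by at most $NLK\sqrt{Ms}=\sqrt{As/4}$. So test (b) passes. ∎

### C. Most perturbed problems are regular

We use the classical maximal inequality in the following form.

**Lemma 4.** *Let $\psi:\mathbb R\to\mathbb R$ be monotone, with values in an interval of length $b$, and let $\lambda>0$. Outside a set of $t$ of measure at most $2b/\lambda$, we have $|\psi(t+h)-\psi(t)|\le\lambda|h|$ for all $h$.*

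*Proof.* Each exceptional $t$ lies in an open interval $I$ whose Stieltjes measure exceeds $\lambda$ times its length. Any compact subset of the union of these intervals is covered by finitely many of them, with no point covered more than twice. Their total length is at most $2b/\lambda$. ∎

By monotonicity, it suffices to test rational $h$. The exceptional events below are therefore measurable.

**Lemma 5.** *Under Assumptions 1 and 2, the problem fails to be $M$-regular with probability at most $(4\nu+6B)/(M\sigma)$.*

*Proof.* Fix $\xi$, and apply Lemma 4 to $V$ with $b=3B$ and $\lambda=M$. This shows that (R1) fails with probability at most $6B/(M\sigma)$.

Next, fix $\delta$ and all coordinates of $\xi$ except $\xi_l$. We may assume that $\mathcal W$ is nonempty. Let $\omega(t)$ be the minimum of $\Phi$ over $\mathcal W$ when $\xi_l=t$. This is a minimum of affine functions with slopes $y_l(w)\in[0,1]$. So $\omega$ is concave, and its right derivative $\omega'$ is monotone with values in $[0,1]$.

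Apply Lemma 4 to $\omega'$ with $\lambda=M/2$, and integrate. Except with probability $4/(M\sigma)$, the point $t=\xi_l$ satisfies

$$\omega(t+h)\ge\omega(t)+h\omega'(t)-Mh^2/4\qquad\text{for all }h.$$

Every $w\in\mathcal W$ also gives $\omega(t+h)\le\Phi(w)+hy_l(w)$. Combining the two inequalities at $h=2(\omega'(t)-y_l(w))/M$ yields

$$\big(y_l(w)-\omega'(t)\big)^2\le M\big(\Phi(w)-\min\Phi\big).$$

In particular, a minimizer $w^*$ of $\Phi$ has $y_l(w^*)=\omega'(t)$. A union bound over $l$ shows that, except with probability $4\nu/(M\sigma)$,

$$|y(w)-y(w^*)|^2\le M\big(\Phi(w)-\min\Phi\big)\qquad\text{for all }w\in\mathcal W.$$

Finally, suppose that the problem is feasible and that (R1) holds. Then $c(w)\ge V(G(w))\ge c^*-M(G(w)-\delta)_+$, and so

$$\Phi(w)\ge c^*+M(G(w)-\delta)_+.$$

Hence $\min\Phi=c^*$, and $w^*$ is feasible and optimal. This is (R2). ∎

We can now state the main result.

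**Theorem 1.** *Suppose that Assumption 1 holds.*

1. *Every answer of HyZST solves Problem 1.*
2. *If the problem is $M_0$-regular, with $M_0\ge1$, then for every $\varepsilon\in(0,1]$ HyZST stops after at most*
$$4N^2W(2M_0)^2\big(2+\log_4(1/\varepsilon)\big)$$
*simulator calls. It stores at most $2N^2W(2M_0)^2$ nonroot vertices at any time.*
3. *Suppose also that Assumption 2 holds, and let $\eta\in(0,1)$. With probability at least $1-\eta$, simultaneously for all $\varepsilon\in(0,1]$, HyZST solves the perturbed problem with at most*
$$P^{\,n+m+1}\log(2/\varepsilon)\ \text{ simulator calls}\qquad\text{and}\qquad P^{\,n+m+1}\ \text{ stored vertices}.$$
*Here $P$ is a universal polynomial in $n,m,N,|Q|,K,L,B,1/\sigma$ and $1/\eta$.*

*Proof.* Item 1 is Lemma 2.

For item 2, Lemma 3 shows that no restart occurs once $M\ge M_0$. Hence $M\le2M_0$ throughout. For a fixed $M$, a round that passes test (a) has $\bar c-\underline c\le4^{-k}$. So the algorithm stops or restarts within $2+\log_4(1/\varepsilon)$ rounds. Each round makes at most $2N^2W(M)^2$ calls and creates at most that many nonroot vertices. Since $W(2M)\ge2W(M)$, summing over the values of $M$ at most doubles the bound for the last value.

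For item 3, take $M_0=(4\nu+6B)/(\sigma\eta)$ in Lemma 5. This event does not depend on $\varepsilon$. The bounds then follow from item 2, because $1/\rho=1.6\cdot10^7\,d^6N^5L^3K^4M^2$. ∎

**Corollary 1.** *Under Assumptions 1 and 2, run HyZST with $\varepsilon=0$. For almost every perturbation, it either correctly reports infeasibility, or it produces feasible plans whose costs converge to $c^*$ geometrically in the number of simulator calls. In both cases it stores a bounded number of vertices.*

*Proof.* By Lemma 5, almost every perturbation is $M_0$-regular for some finite $M_0$. There are then finitely many restarts. After the last one, all rounds have bounded size, and round $k$ gives $\bar c-c^*\le4^{-k}$ unless the algorithm has stopped. ∎

## VI. A Lower Bound on the Number of Simulator Calls

The logarithm in Theorem 1 cannot be removed, and the exponent must grow linearly with the dimension. The proof hides a small well wherever the planner has not looked, a standard device [9], [20].

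**Proposition 1.** *Let $N\ge2$ and $n=(N-1)m$. There are constants $K,L,B,\kappa,\sigma_0>0$, depending only on $N$ and $m$, with the following property. Consider any planner that accesses the legs only through simulator calls and never errs on problems satisfying Assumption 1 with these constants. For every $\sigma\le\sigma_0$, there is a nominal problem on which this planner needs at least*

$$\kappa\,\sigma^{-(n+m)/2}\log(1/\varepsilon)$$

*calls, for every perturbation in Assumption 2 and every $\varepsilon\le\sigma^2$.*

*Proof.* Use one mode and $G_{iq}\equiv-1$. The first $N-1$ legs copy their parameters into the state at zero cost. The last leg then sees $\mathbf u=(u_1,\dots,u_N)\in[0,1]^{n+m}$. Give it the cost $2\sigma\|\mathbf u-\tfrac34\mathbf 1\|_2^2$, cut off smoothly outside the cube. After the perturbation, the total cost is

$$c^*+2\sigma\|\mathbf u-\mathbf u^*\|_2^2\qquad\text{for some }\mathbf u^*\in[\tfrac12,\tfrac34]^{n+m}.$$

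Let $\sqrt{\varepsilon/\sigma}\le R\le1/4$ and $r=2\sqrt\sigma R$, and let $\|p-\mathbf u^*\|_2\le R$. Subtract from the last leg's cost the function

$$r^{-2}\big(r^2-\|\mathbf u-p\|_2^2\big)_+^2.$$

Its gradient is $8$-Lipschitz, so both problems satisfy Assumption 1 with common constants depending only on $N$ and $m$. In the modified problem, $p$ costs at most $c^*+2\sigma R^2-r^2\le c^*-2\varepsilon$.

The two problems agree outside the ball of radius $r$ about $p$. This ball must therefore contain a point queried at the last leg or the returned plan. Otherwise, the planner would give the same answer on the modified problem, and that answer would be wrong.

For small $\sigma$, the shell $R/2<\|\mathbf u-\mathbf u^*\|_2<R$ contains a constant multiple of $\sigma^{-(n+m)/2}$ disjoint such balls. Dyadic values of $R$ give disjoint shells. Since $\varepsilon\le\sigma^2$, the number of admissible dyadic values is at least a constant multiple of $\log(1/\varepsilon)$. ∎

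## VII. Conclusion

For smooth hybrid problems with a bounded number of legs, the conflict between sparsity and optimality disappears after an arbitrarily small random change of the cost and the inflation. A tree of bounded size then converges geometrically to the global optimum of the perturbed problem and certifies its progress. For fixed $N$, dimensions and bounds on the data, the smoothed number of simulator calls is $\sigma^{-\Theta(n+m)}\log(1/\varepsilon)$, with the lower bound holding in the setting of Proposition 1.

The constant in this exponent is not determined, and the explicit constants above are far too large for direct use. We report no experiments. Extending the result to measurable inputs remains open.
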